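# Minimax M-estimators of location for functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, Huber's M-estimator minimizes the maximal asymptotic variance over symmetric contaminations of a normal distribution. We prove the corresponding theorem for its norm-based version in any separable Hilbert space, with unknown covariance. A Gaussian distribution with covariance operator $\Sigma$ is contaminated, in a proportion $\varepsilon\le0.192$, by any distribution that is symmetric about the center and gives no mass to the spheres around it. The tuning constant is the $q$-quantile of the distances to a consistent, translation equivariant initial estimate, where $q\ge1/2$ is an explicit function of $\varepsilon$. We show that the asymptotic total variance is at most $\operatorname{tr}\Sigma/q$, and that no estimator has a smaller maximal risk over all $\Sigma$ with a given bound on the trace. If $\Sigma$ has rank at least two, the maximal risk is strictly smaller than that of the coordinatewise Huber estimator. The proof rests on a sharp inequality for Gaussian measures.

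*Keywords:* asymptotic efficiency; functional data; Gaussian measures; Huber loss; minimax variance; statistical robustness

## 1. Introduction

Samples of curves often contain outliers, and the sample mean offers no protection against them. For real-valued data, the standard remedy is justified by an exact optimality result. Huber [11] proved that his M-estimator has the smallest maximal asymptotic variance over symmetric contaminations of a normal distribution. Jaeckel [12] showed that a trimmed mean, which needs no knowledge of the scale, attains the same bound.

Sinova, González-Rodríguez and Van Aelst [20] studied M-estimators for functional data in which the loss is applied to the Hilbert norm of the residual. They tuned the loss by a quantile of the distances to an initial estimate. Huber's loss gave the smallest error in most of their simulations. Their theory does not cover efficiency, and they left the choice of the tuning constant as an open problem.

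Related work provides limit theorems for the spatial median in Hilbert spaces [2, 4, 10], deviation bounds for norm-based M-estimators [18], and optimal rates for M-type smoothers of discretely sampled curves [13, 14]. Pointwise and distance-based Huber estimators for quantile functions are discussed in [1]. The multivariate minimax variance results that we know assume spherical symmetry (see, e.g., [5]). Without it, the efficiency of a norm-based estimator depends on the whole spectrum of the covariance [17].

In this paper we show that the estimator of [20], with the quantile rule proposed there, is exactly minimax. For a Gaussian process with symmetric contamination that gives no mass to spheres, at level $\varepsilon\le\varepsilon_*\approx0.1928$, there is a quantile level $q=q(\varepsilon)\ge1/2$ for which
$$\text{asymptotic total variance}\ \le\ \operatorname{tr}\Sigma/q\qquad\text{for every }\Sigma .$$
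No estimator achieves a smaller constant. In particular, tuning by the median distance at most doubles the variance of the uncontaminated sample mean, for any such contamination up to $\varepsilon_*$.

The constant $1/q$ is Huber's, and the lower bound follows from his least favorable distribution. The contribution here is the upper bound. A single threshold, applied to the norm, does at least as well as a separate optimal threshold for each coordinate, and strictly better outside rank one. This is delicate because the threshold, relative to $(\operatorname{tr}\Sigma)^{1/2}$, can be larger than on the line. Outliers then contribute more to the estimating equation, and the extra curvature of the loss has to compensate. As far as we know, the result is new even in $\mathbb R^2$.

Section 2 defines the estimator and derives its limit distribution. Section 3 proves the Gaussian inequality. The minimax theorem is in Section 4, and Section 5 contains some concluding remarks.

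## 2. Huber M-estimators for functional data

Let $\mathbb H$ be a real separable Hilbert space. Huber's loss is $\rho_a(r)=r^2/2$ for $0\le r\le a$, and $\rho_a(r)=a(r-a/2)$ for $r>a$.

**Definition 2.1.** Let $q\in(0,1)$, let $\tilde\theta_n$ be an initial estimator, and let $\hat a_n$ be the empirical $q$-quantile of the distances $\|X_i-\tilde\theta_n\|$. The Huber M-estimator of level $q$ is
$$\hat\theta_n=\arg\min_{h\in\mathbb H}\sum_{i=1}^n\rho_{\hat a_n}(\|X_i-h\|).\tag{1}$$

The minimizers form a nonempty closed convex set, and we take the one closest to $\tilde\theta_n$. We assume the following conditions.

**C.1** The $X_i-\theta$ are independent with distribution $P=(1-\varepsilon)N(0,\Sigma)+\varepsilon Q$. Here $\Sigma\ne0$, the distribution $Q$ is invariant under $x\mapsto-x$, and $Q(\|x\|=r)=0$ for every $r\ge0$.

**C.2** The estimator $\tilde\theta_n$ is translation equivariant, and it is consistent under C.1.

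We write $\mathcal P_\varepsilon(\Sigma)$ for the class in C.1. It increases with $\varepsilon$ and imposes no moment conditions on $Q$. Viewed in $L^2[0,1]$, all simulation models of [20] except the asymmetric Model 3 are of this form. The spatial median satisfies C.2 [3], and it makes $\hat\theta_n$ scale equivariant. By the next theorem, the Huber estimator with a fixed threshold also satisfies C.2.

Put $\psi_a(x)=x\min(1,a/\|x\|)$. Off the sphere $\|x\|=a$, its derivative is
$$D_a(x)=I\quad(\|x\|\le a),\qquad D_a(x)=\frac a{\|x\|}\Big(I-\frac{x\otimes x}{\|x\|^2}\Big)\quad(\|x\|>a).$$

**Theorem 2.1.** *Let the $X_i-\theta$ be independent copies of a symmetric random element $X$. Let $a>0$ satisfy $P(\|X\|=a)=0<P(\|X\|\le a)$, and put $A=E D_a(X)$. If $\hat a_n$ is any sequence of thresholds converging to $a$ in probability, then every measurable minimizer in (1) satisfies*
$$\sqrt n(\hat\theta_n-\theta)=A^{-1}n^{-1/2}\sum_{i=1}^n\psi_a(X_i-\theta)+o_P(1).$$
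*The limit is therefore centered Gaussian, with total variance $E\|A^{-1}\psi_a(X)\|^2$.*

**Proof.** Take $\theta=0$ and put $\Psi_n(h)=n^{-1}\sum_i\psi_{\hat a_n}(X_i-h)$. Then
$$\sqrt n\,\Psi_n(0)=n^{-1/2}\sum_i\psi_a(X_i)+\int_a^{\hat a_n}Z_n(r)\,dr,\qquad Z_n(r)=n^{-1/2}\sum_i\frac{X_i}{\|X_i\|}1\{\|X_i\|>r\}.$$
By symmetry, $E\|Z_n(r)\|^2\le1$. Thus $E\int_{a-\delta}^{a+\delta}\|Z_n(r)\|\,dr\le2\delta$, and the integral above is $o_P(1)$.

For small $\delta$, if $\|y-x\|\le\delta$ and $|r-a|\le\delta$, then
$$\|D_r(y)-D_a(x)\|\le1\{|\|x\|-a|\le2\delta\}+C_a\delta .$$
The laws of large numbers for scalars and for Hilbert–Schmidt operators give $n^{-1}\sum_iD_a(X_i)\to A$ in operator norm. Integrating along segments, we obtain, uniformly in $\|h\|\le\delta$,
$$\|\Psi_n(h)-\Psi_n(0)+Ah\|\le(e(\delta)+o_P(1))\|h\|,\tag{2}$$
where $e(\delta)\to0$ as $\delta\to0$.

Now $A\succeq P(\|X\|\le a)I$. For each small $\delta$, with probability tending to one, $\langle\Psi_n(h),h\rangle<0$ on the whole sphere $\|h\|=\delta$. Since $-\Psi_n$ is the gradient of a convex function, all minimizers then lie inside this sphere. Substituting $\Psi_n(\hat\theta_n)=0$ in (2) gives first $\hat\theta_n=O_P(n^{-1/2})$ and then the expansion. □

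Under C.1, the distribution function of $\|X\|$ is continuous and strictly increasing on $[0,\infty)$. Replacing $\theta$ by $\tilde\theta_n$ changes an empirical quantile of the distances by at most $\|\tilde\theta_n-\theta\|$. Hence, under C.1–C.2, Theorem 2.1 applies to Definition 2.1, with $P(\|X\|\le a)=q$.

## 3. Properties of the Huber weights under Gaussian distributions

Let $\xi,\xi_1,\xi_2,\dots$ be independent standard normal variables, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi=1-\Phi$. Let $F$ and $f$ be the distribution function and density of $\xi^2$. Define
$$B(F(t^2))=E\min(\xi^2,t^2),\qquad v(y)=\frac{B(y)}{y^2},\qquad L(t)=\int_t^\infty\frac{\varphi(r)}r\,dr .$$
Thus $v(y)$ is the asymptotic variance of the univariate Huber estimator of level $y$ at $N(0,1)$. At $y=F(t^2)$,
$$B'(y)=\frac{2t\bar\Phi(t)}{\varphi(t)},\qquad B''(y)=\frac{E(\xi-t)_+^2}{\varphi(t)^2}.\tag{3}$$
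The function $v$ decreases, because $2B(y)-yB'(y)=2E[\xi^2;|\xi|\le t]\,(1-t\bar\Phi(t)/\varphi(t))>0$. All numerical bounds below come from evaluating $\varphi$, $\Phi$ and $L$ at the stated points.

Throughout this section, fix $k\ge0.876$ and put
$$p=F(k^2),\qquad \eta=2\varphi(k)/k-2\bar\Phi(k),\qquad\text{so that}\quad B(p)+\eta k^2=p.\tag{4}$$
Let $G=\sum_j\sqrt{\lambda_j}\,\xi_je_j$, where $(e_j)$ is an orthonormal basis, $\sum_j\lambda_j=1$, and $\lambda_1$ is the largest eigenvalue. Write $R=\|G\|$ and $U_j=\langle G,e_j\rangle/R$. Let $a>0$ be any threshold with
$$p':=P(R\le a)\le p .$$
Put $w=\min(1,a/R)$ and
$$\alpha_j=p+E[w(1-U_j^2);R>a],\qquad b_j=p'+E[w^2(1-2U_j^2);R>a].$$
Gaussian integration by parts gives
$$E[\xi_j^2w]=\alpha_j-(p-p'),\qquad E[\xi_j^2w^2]=b_j.\tag{5}$$

Interchanging coordinates $1$ and $j$ preserves $R$, and the Gaussian density is at least as high when the coordinate of larger absolute value comes first. Hence $E[U_j^2\mid R]\le E[U_1^2\mid R]$, which is also trivially true if $\lambda_j=0$. Consequently,
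$$\alpha_j\ge\alpha_1\ge p,\qquad E[U_j^2\mid R]\le1/2\quad(j\ge2).\tag{6}$$

We use three known results, which pass from finite to infinite sums by taking limits.

* **(G1)** *The S-inequality* [16]. If $P(R\le a)=F(t^2)$, then $P(R\le ca)\ge F(c^2t^2)$ for all $c\ge1$.
* **(G2)** *Ehrhard's inequality* [7]. The function $r\mapsto\Phi^{-1}(P(R\le r))$ is concave.
* **(G3)** *The Székely–Bakirov inequality* [21]. $P(R^2\le u)\ge F(u)$ for all $u\ge1.537$.

Finally, set
$$\tau=1-\lambda_1,\qquad S=\sum_{j\ge2}\frac{\lambda_j}{\lambda_1}\xi_j^2,\qquad s=ES=\frac\tau{1-\tau},\qquad\kappa^2=\frac{a^2}{\lambda_1}=a^2(1+s).$$
Let $Y$ be a $\chi^2_3$ variable independent of $S$, with density $f_3(u)=uf(u)$. With $\omega(u)=\min(1,u^{-1/2})$, for $m=1,2$ and $t>0$,
$$E[\xi_1^2w^m]=E\,\omega\Big(\frac{Y+S}{\kappa^2}\Big)^m,\qquad E\,\omega(Y/t^2)=F(t^2),\qquad E\,\omega(Y/t^2)^2=B(F(t^2)).\tag{7}$$

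### 3.1. Variance in each direction

**Proposition 3.1.** *If $0<y<1$ and $y\le\alpha_1$, then $b_1/\alpha_1^2\le v(y)$.*

**Proof.** The density of $Y+S$ is $f_3g$, where $g(u)=E[(1-S/u)_+^{1/2}e^{S/2}]$ is positive and non-decreasing. We first show that $g$ is log-concave, using a logarithmic change of variables as in [6]. If only finitely many $\lambda_j$ are positive, then $g(e^t)$ is proportional to
$$\int\Big(1-\sum_je^{2z_j-t}\Big)_+^{1/2}\exp\Big\{\sum_jz_j-\frac12\sum_j\Big(\frac{\lambda_1}{\lambda_j}-1\Big)e^{2z_j}\Big\}\,dz,$$
with sums over $j\ge2$ such that $\lambda_j>0$. The integrand is jointly log-concave in $(t,z)$. Marginals of log-concave functions are log-concave [19], so $\log g(e^t)$ is concave in $t$. It is also non-decreasing, and therefore $\log g(u)$ is concave in $u$. Bounded convergence gives the general case.

Choose $t$ with $F(t^2)=y_0:=E[\xi_1^2w]$. Put $V=(Y+S)/\kappa^2$ and $V_0=Y/t^2$. The ratio of their densities is proportional to $g(\kappa^2u)e^{(t^2-\kappa^2)u/2}$, so the set where it is at least one is an interval. Thus $H(u)=P(V\le u)-P(V_0\le u)$ is non-positive up to some $u_0\in[0,\infty]$ and non-negative afterwards.

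By (7), $E\omega(V)=E\omega(V_0)$, that is, $\int H|\omega'|=0$. It follows that
$$b_1-B(y_0)=2\int H(u)\,\{\omega(u)-\omega(u_0)\}\,|\omega'(u)|\,du\le0 .$$
By (5), $y_0\le\alpha_1$. If $y\le y_0$, then $b_1/\alpha_1^2\le v(y_0)\le v(y)$. If $y>y_0$, then $b_1\le B(y)$, and the conclusion follows again. □

**Proposition 3.2.** *There is a constant $\gamma>0$, depending only on $k$, such that $b_j/\alpha_j^2\le v(p)-\gamma$ for all $j\ge2$.*

**Proof.** By (6), $Z=1-2E[U_j^2\mid R]$ lies in $[0,1]$. For $c=1+\delta\ge1$,
$$\begin{aligned}\alpha_j^2/b_j\ge2c\alpha_j-c^2b_j&=2c(p-p')+(1-\delta^2)p'+E[cw+cw(1-cw)Z;R>a]\\&\ge2(p-p')+E\min(1,ca/R)-\delta^2 .\end{aligned}$$
For the last step, use $Z\ge0$ where $cw\le1$, and $Z\le1$ where $cw>1$.

Let $\Lambda(t)=E\min(1,t/|\xi|)=F(t^2)+2tL(t)$, and write $p'=F(t^2)$. By (G1), $E\min(1,ca/R)\ge\Lambda(ct)$. Since $\Lambda'=2L$,
$$\frac{d\Lambda(ct)}{dp'}=c\int_c^\infty e^{-t^2(r^2-1)/2}\,\frac{dr}r,$$
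which decreases in $t$. So $2(p-p')+\Lambda(ct)$ is concave in $p'\in[0,p]$. Its endpoint values are $2p>1$ and $\Lambda(ck)\le1$. Hence $\alpha_j^2/b_j\ge\Lambda(ck)-\delta^2$.

Put $t_1=2kL(k)$ and $t_2=\eta k^2$. From $\Lambda''(t)=-2\varphi(t)/t$ and $k\varphi(k)\le1/4$, we get $\Lambda(ck)\ge p+t_1+t_1\delta-\delta^2/4$. The choice $\delta=2t_1/5$ gives
$$\alpha_j^2/b_j\ge p+t_1+t_1^2/5 .$$
It remains to show that the right side exceeds $1/v(p)=p^2/(p-t_2)$. This is equivalent to
$$\frac1{t_2}-\frac1{t_1}+\frac1{5+t_1}>\frac1p .$$
Since $t_1\le1-p<0.382$, it suffices to show that $c_2(k)-c_1(k)>c_3(k)$, where
$$c_1=\frac{\varphi(k)}{L(k)}-k^2,\qquad c_2=\frac{\varphi(k)}{\varphi(k)-k\bar\Phi(k)}-k^2,\qquad c_3=\frac{2k\varphi(k)}p(1-0.185p).$$

The numbers $c_1$ and $c_2-1$ are the means of the densities on $(0,\infty)$ proportional to $e^{-u/2}/(k^2+u)$ and $ue^{-u-u^2/(2k^2)}$, respectively. By monotone likelihood ratios, both increase with $k$, and $c_1<2$. The function $c_3$ decreases, since $p/(2k\varphi(k))=\int_0^1e^{k^2(1-r^2)/2}dr$. We have the following bounds.

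| $k$ | 0.876 | 0.92 | 1 | 1.2 | 1.8 | $\infty$ |
|---|---|---|---|---|---|---|
| $c_1\le$ | | 1.124 | 1.168 | 1.266 | 1.483 | 2 |
| $c_2\ge$ | 1.823 | 1.852 | 1.904 | 2.021 | 2.290 | |
| $c_3\le$ | 0.682 | 0.660 | 0.620 | 0.520 | 0.254 | |

On each interval, $c_2-c_3$ at the left endpoint exceeds $c_1$ at the right endpoint. This proves the inequality for all $k\ge0.876$. □

### 3.2. Threshold and curvature

The effect of outliers is governed by $a/\alpha_1$. If $a\le k$, it is at most the univariate value $k/p$. In the next two propositions we assume that $a>k$, and we put $x=a^2-k^2$.

**Proposition 3.3.** *We have $a^2\le1.537$ and $x\le0.33$. If $s\le0.37$, then also $x\le1.233\,\tau$.*

**Proof.** By (G3), $a^2\le\max(k^2,1.537)$. Hence $k^2<a^2\le1.537$ and $p<0.786$.

By (G2), $R$ is distributed as $h(\xi)$ for an increasing convex function $h$, as observed in [15]. With $z=\Phi^{-1}(p)$, the Jensen and Cauchy–Schwarz inequalities give
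$$a\le h(z)\le Eh(\xi+z)=E[h(\xi)e^{z\xi-z^2/2}]\le e^{z^2/2}.$$
By (G2) in dimension one, $z$ is a concave function of $k$. Its tangent at $0.876$ gives $z\le\bar z:=0.303+1.427(k-0.876)$. The function $e^{\bar z^2}-k^2$ is convex. It is below $0.329$ at $k=0.876$ and below $0.264$ at $k=1.1$. For $k\ge1.1$, we have $x\le1.537-1.21$. Thus $x\le0.33$ in all cases.

Now let $s\le0.37$. Since $F$ is concave on $[0,\infty)$ and $f$ is convex and decreasing,
$$F(k^2+u)-p\ge uf(k^2+0.37)\quad(0\le u\le2s),\qquad F(k^2+u)-p\ge pu/k^2\quad(u<0).$$
Jensen's inequality gives $J:=E(S-2s)_+\le sE(\xi^2-2)_+\le0.258s$. Therefore $E(2s-S)_+=s+J\ge4.87J$, and
$$P(\xi_1^2+S\le k^2+2s)-p\ge\frac J{k^2}\{4.87k^2f(k^2+0.37)-p\}.$$
The function $u\mapsto4.87uf(u+0.37)$ is log-concave and exceeds $0.79$ at $u=0.876^2$ and at $u=1.537$. So the right side is non-negative. It follows that $\kappa^2\le k^2+2s$, that is, $x\le(2-k^2)\tau\le1.233\tau$. □

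**Proposition 3.4.** *We have $\alpha_1\ge F(a^2)+m$, where*
$$m=\frac{0.073\,\tau x}{1-0.416\,\tau}+0.13x^2 .$$

**Proof.** By (5) and (7), $\alpha_1\ge E\omega((Y+S)/\kappa^2)$.

*Case 1: $s\ge1.25$, that is, $\tau\ge5/9$.* The tangent bound $\omega(u)\ge1-4u/27$ gives
$$\alpha_1-F(a^2)\ge K(a^2,\tau),\qquad K(u,\tau)=1-F(u)-\frac{4(3-2\tau)}{27u}.$$
We have $\partial K/\partial\tau\ge0.19$ and $\partial m/\partial\tau\le0.08$, so it suffices to compare $K$ and $m$ at $\tau=5/9$.

There $K$ is concave on $0.767\le u\le1.537$, because $-u^3f'(u)\le0.45<136/243$. Its values at $u=0.767$, $1.097$ and $1.537$ exceed $0.016$, $0.039$ and $0.0329$, respectively. On the other hand, $m$ is increasing and convex in $x$, vanishes at $x=0$, and is below $0.0316$ at $x=0.33$. Since $x\le\min(a^2-0.767,\,0.33)$, the claim follows.

*Case 2: $s\le1.25$.* Here $0.876\le\kappa\le1.86$. The function $\sigma\mapsto E\omega((Y+\sigma)/\kappa^2)$ decreases at the rate
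$$M(\kappa,\sigma)=\frac12\int_1^\infty u^{-3/2}f_3(\kappa^2u-\sigma)\,du .$$
Let $M(\kappa)=\sup_{\sigma\in\mathbb R}M(\kappa,\sigma)$. Then
$$\alpha_1\ge F(\kappa^2)-M(\kappa)s.\tag{8}$$
Contracting the argument of $f_3$ towards its mode increases $f_3$. Hence $M(\kappa)$ is non-increasing.

Also, $M(\kappa,\sigma)$ decreases for $\sigma\ge\kappa^2$, so we may assume $\sigma\le\kappa^2$. Write $f_3(u-\sigma)=f_3(u)(1-\sigma/u)^{1/2}e^{\sigma/2}$, and apply Jensen's inequality under the density proportional to $e^{-u/2}/u$ on $(\kappa^2,\infty)$. The mean of $1/u$ under this density is $\mu=\frac12\{\varphi(\kappa)/(\kappa^2L(\kappa))-1\}$. We obtain
$$M(\kappa,\sigma)\le\kappa L(\kappa)e^{\sigma/2}\sqrt{1-\mu\sigma}\le\kappa L(\kappa)\sqrt\mu\,e^{(1-\mu)/(2\mu)}.\tag{9}$$

Next, $uf(u)$ is concave as a function of $\log u$ for $2-\sqrt3\le u\le2+\sqrt3$, and $a\varphi(a)\ge0.229$. The trapezoid rule therefore gives
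$$F(\kappa^2)-F(a^2)\ge\tfrac12\{0.229+\kappa\varphi(\kappa)\}\log(1+s).\tag{10}$$

We split the range of $\kappa$ into four intervals. On each, (8)–(10) give
$$\alpha_1-F(a^2)\ge\ell(s):=d\log(1+s)-\bar Ms,$$
and $s=\kappa^2/a^2-1\le\bar s$, with the constants below. The bound $\bar M$ is (9) at the left endpoint, where $L$ equals $0.14572$, $0.07179$, $0.03563$ and $0.02787$ to five decimals. The last column refers to
$$N(s)=\frac{0.073\cdot0.33\,s}{1+0.584s}+0.13\cdot0.33^2,$$
which is an upper bound for $m$.

| $\kappa$ | $\bar M$ | $d$ | $\bar s$ | $\ell(0.37)\ge$ | $\ell(\bar s)\ge$ | $N(\bar s)\le$ |
|---|---|---|---|---|---|---|
| $[0.876,1.2]$ | 0.132 | 0.231 | 0.88 | 0.0238 | 0.0296 | 0.0282 |
| $[1.2,1.5]$ | 0.109 | 0.211 | 1.25 | 0.0260 | 0.0348 | 0.0316 |
| $[1.5,1.6]$ | 0.092 | 0.203 | 1.25 | 0.0298 | 0.0496 | 0.0316 |
| $[1.6,1.86]$ | 0.087 | 0.180 | 1.25 | 0.0244 | 0.0372 | 0.0316 |

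For $s\le0.37$, Proposition 3.3 gives $m\le0.3\tau^2\le0.06s$. Since $\ell$ is concave and $\ell(0)=0$, the table gives $\ell(s)\ge0.06s$ on this range.

On $[0.37,\bar s]$ the function $\ell-N$ is concave, because $\ell''\le-0.035$ and $-N''\le0.029$. It is positive at both endpoints, by the table and $N(0.37)<0.022$. Thus $\ell(s)\ge m$ throughout. □

### 3.3. The sharp inequality

**Theorem 3.5.** *Let $k\ge0.876$, $\sum_j\lambda_j=1$ and $P(R\le a)\le p$. With $\gamma$ as in Proposition 3.2,*
$$\sum_j\lambda_j\frac{b_j}{\alpha_j^2}+\eta\frac{a^2}{\alpha_1^2}\le\frac1p-\gamma(1-\lambda_1).$$
*Equality holds when $\lambda_1=1$ and $a=k$.*

**Proof.** By Propositions 3.1 and 3.2, it suffices to find $y\in[p,\alpha_1]$, with $y<1$, such that
$$(1-\tau)v(y)+\tau v(p)+\eta a^2/y^2\le1/p.$$
By (4), this is equivalent to
$$a^2\le(1-\tau)\frac{y^2/p-B(y)}\eta+\tau\frac{k^2y^2}{p^2}.\tag{11}$$
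At $y=p$ the right side equals $k^2$, which settles the case $a\le k$.

Let $a>k$, so that $0.876\le k<1.24$. Put
$$f_0=f(k^2)\le0.311,\qquad\nu=1-2k\varphi(k)/p=E[\xi^2\mid|\xi|\le k].$$
The function $\nu$ increases with $k$, while $\nu/k^2$ decreases. Evaluation at the endpoints gives
$$\nu\le0.416,\qquad\nu f_0=(\nu/k^2)\,k\varphi(k)\le0.301\cdot0.242<0.073.\tag{12}$$
Convexity of $f$ gives $F(a^2)\ge p+f_0x(1-0.576x)$. By Proposition 3.4, we may therefore take $y=p+T$, where
$$T=x\Big(f_0+\frac{0.073\tau}{1-0.416\tau}-\beta x\Big),\qquad\beta=\max(0.576f_0-0.13,\,0).$$
Here $0\le T\le0.16$, so $y<F(4)$.

By (3), $B''(F(t^2))=\varphi(t)^{-1}\int_0^\infty u^2e^{-tu-u^2/2}du$ is log-convex in $t$. It is below $1.34$ at $t=0.876$ and below $1.98$ at $t=2$. Hence $B''\le2$ on $[p,y]$. Since $2-B'(p)=\eta/f_0$,
$$y^2/p-B(y)\ge\eta k^2+\eta T/f_0+(1/p-1)T^2 .$$
Moreover, $k/p\ge1.415$ and $E[\xi-k\mid\xi>k]\le0.6$, by monotonicity in $k$. These give
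$$\frac{k^2}{p^2}\ge2,\qquad\frac{1/p-1}\eta=\frac{k/p}{E[\xi-k\mid\xi>k]}\ge2 .$$
Using also $2k^2/p=(1-\nu)/f_0$, we see that (11) follows from
$$f_0x\le(1-\nu\tau)T+2f_0T^2.\tag{13}$$

By (12), $(1-\nu\tau)T\ge f_0x-\beta x^2$. This proves (13) if $\beta=0$. If $\beta>0$, we have $T\ge x(f_0-0.017)$, so it is enough that
$$2f_0(f_0-0.017)^2\ge0.576f_0-0.13 .$$
The difference of the two sides decreases on $0.22\le f_0\le0.311$ and is positive at $0.311$. This proves (13). The equality statement follows from (4). □

## 4. Minimax behavior

For any sequence of estimators $T=(T_n)$ and error distribution $P$, define the asymptotic risk
$$\mathcal R(T,P)=\sup_{c>0}\ \limsup_{n\to\infty}\ \sup_{\theta\in\mathbb H}E_{\theta,P}\min\{n\|T_n-\theta\|^2,c\}.$$
For a translation equivariant estimator with a centered Gaussian limit, this is the total variance of the limit.

Given $\varepsilon\in(0,1)$, let $k$ be Huber's constant, and define $q(\varepsilon)$, by
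$$\frac{2\varphi(k)}k-2\bar\Phi(k)=\frac\varepsilon{1-\varepsilon},\qquad q(\varepsilon)=(1-\varepsilon)F(k^2).$$
We have $q(\varepsilon)\ge1/2$ exactly when $kF(k^2)\ge2\varphi(k)$. This means $\varepsilon\le\varepsilon_*\approx0.1928$, and it implies $k>0.876$.

| $\varepsilon$ | 0.01 | 0.05 | 0.10 | 0.15 | $\varepsilon_*$ |
|---|---|---|---|---|---|
| $q(\varepsilon)$ | 0.939 | 0.796 | 0.671 | 0.572 | 0.5 |

**Theorem 4.1.** *Let $0<\varepsilon\le\varepsilon_*$, and let $\hat\theta$ be the Huber M-estimator of level $q=q(\varepsilon)$, with an initial estimator satisfying C.2. There is $\gamma>0$, depending only on $\varepsilon$, such that for every covariance operator $\Sigma\neq0$ on $\mathbb H$,*
$$\sup_{P\in\mathcal P_\varepsilon(\Sigma)}\mathcal R(\hat\theta,P)\le\frac{\operatorname{tr}\Sigma}q-\gamma(\operatorname{tr}\Sigma-\|\Sigma\|).\tag{14}$$
*Every estimator $T$, even one that uses $\Sigma$, satisfies*
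$$\sup_{P\in\mathcal P_\varepsilon(\Sigma)}\mathcal R(T,P)\ge\frac{\|\Sigma\|}q+(\operatorname{tr}\Sigma-\|\Sigma\|).\tag{15}$$
*Consequently, for every $\sigma>0$,*
$$\inf_T\ \sup_{\operatorname{tr}\Sigma\le\sigma^2}\ \sup_{P\in\mathcal P_\varepsilon(\Sigma)}\mathcal R(T,P)=\frac{\sigma^2}q,$$
*and $\hat\theta$ attains the infimum for all $\sigma$ simultaneously.*

**Proof.** *Upper bound.* By Theorem 2.1, $\mathcal R(\hat\theta,P)=E\|A^{-1}\psi_a(X)\|^2$, where $P(\|X\|\le a)=q$. This expression scales quadratically, so we may assume $\operatorname{tr}\Sigma=1$. Let $G\sim N(0,\Sigma)$. Then $(1-\varepsilon)P(\|G\|\le a)\le q=(1-\varepsilon)p$, and Section 3 applies with $\eta=\varepsilon/(1-\varepsilon)$.

The ball $\|x\|\le a$ contributes $qI$ to $A$. Outside the ball, the Gaussian contribution is diagonal by symmetry, and the contribution of $Q$ is positive semidefinite. Therefore
$$qI\preceq A_0:=(1-\varepsilon)\operatorname{diag}(\alpha_j)\preceq A\preceq I.$$
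Put $C=A_0^{-1}-A^{-1}$ and $d_j=1/\{(1-\varepsilon)\alpha_j\}\ge1$. Since $q\ge1/2$, we have $0\preceq C\preceq2I$, and so $C^2\preceq2C$. Hence
$$\|A^{-1}e_j\|^2=d_j^2-2d_j\langle Ce_j,e_j\rangle+\langle C^2e_j,e_j\rangle\le d_j^2 .$$
Also $\|A^{-1}\|\le d_1$ by (6). By (5), the covariance of $\psi_a(G)$ is $\operatorname{diag}(\lambda_jb_j)$. Since $\|\psi_a\|\le a$,
$$\mathcal R(\hat\theta,P)\le(1-\varepsilon)\sum_j\lambda_jb_jd_j^2+\varepsilon a^2d_1^2=\frac1{1-\varepsilon}\Big(\sum_j\lambda_j\frac{b_j}{\alpha_j^2}+\eta\frac{a^2}{\alpha_1^2}\Big).$$
Theorem 3.5 now gives (14).

*Lower bound.* Let $W$ be independent of the $\xi_j$ and have Huber's least favorable density $(1-\varepsilon)(2\pi)^{-1/2}e^{-\rho_k(|z|)}$ [11]. This density dominates $(1-\varepsilon)\varphi$, and its Fisher information for location is $q$. The distribution $P^*$ of
$$\sqrt{\lambda_1}\,We_1+\sum_{j\ge2}\sqrt{\lambda_j}\,\xi_je_j$$
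belongs to $\mathcal P_\varepsilon(\Sigma)$.

Restrict $\theta$ to the span of $e_1$ and finitely many further eigenvectors with positive eigenvalues. This submodel is differentiable in quadratic mean. Its inverse information matrix is diagonal, with entries $\lambda_1/q$ and the remaining $\lambda_j$. By Hájek's local asymptotic minimax theorem ([9]; see [22], Theorem 8.11), the limiting maximal risk for the loss $\min(\|\cdot\|^2,c)$ is at least its expectation under the centered normal distribution with that covariance. Letting $c\to\infty$ and adding eigenvectors gives (15).

The minimax identity follows by taking $\Sigma$ of rank one and trace $\sigma^2$ in (15). □

**Remark 4.1.** The minimax value is unchanged if only injective covariance operators are allowed, because $\|\Sigma\|/\operatorname{tr}\Sigma$ can still approach one in (15).

The natural competitor applies the univariate estimator of level $q(\varepsilon)$ to each coordinate in some orthonormal basis.

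**Corollary 4.2.** *Under the assumptions of Theorem 4.1, let $\Sigma$ have rank at least two. Then the maximal risk of $\hat\theta$ over $\mathcal P_\varepsilon(\Sigma)$ is strictly smaller than that of the coordinatewise Huber estimator, whatever the basis.*

**Proof.** Take $Q=N(0,t^2\Sigma)$. By Theorem 2.1, the estimate of the coordinate along a unit vector $e$ has asymptotic variance $v_t\langle\Sigma e,e\rangle$, where $v_t$ does not depend on $e$. As $t\to\infty$, the standardized threshold tends to $k$, and
$$v_t\to\{(1-\varepsilon)B(p)+\varepsilon k^2\}/q^2=1/q.$$
Summing over finitely many coordinates and passing to the limit shows that the maximal coordinatewise risk is at least $\operatorname{tr}\Sigma/q$. Now apply (14). □

The same inequalities give a tuning rule based on efficiency.

**Corollary 4.3.** *Let $0.619\le q<1$ and assume C.2. For every $\Sigma\ne0$, the Huber M-estimator of level $q$ satisfies*
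$$\mathcal R(\hat\theta,N(0,\Sigma))\le v(q)\operatorname{tr}\Sigma,$$
*with equality if and only if $\Sigma$ has rank one.*

**Proof.** Normalize the trace and apply Section 3 with $p=p'=q$. Then $A=\operatorname{diag}(\alpha_j)$, and the risk is $\sum_j\lambda_jb_j/\alpha_j^2$. Propositions 3.1 and 3.2 give the bound, which is strict if $\lambda_1<1$. In rank one the risk equals $v(q)$. □

For example, $q=0.822$ corresponds to the familiar univariate constant $1.345$. It guarantees an efficiency of at least 95% relative to the sample mean, in total variance, for every Gaussian distribution on $\mathbb H$.

## 5. Concluding remarks

Under symmetric contamination of a Gaussian process, the quantile level in the tuning rule of [20] can be chosen from the contamination level alone. No knowledge of the covariance or its effective dimension is needed. For every $q\ge1/2$, the estimator is minimax at the corresponding contamination level, and its maximal risk is $1/q$ times the total variance. This holds for any Hilbert norm, including the $L^2$ and Sobolev norms of [20], with the risk measured in the norm used for estimation.

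As in Huber's variance theorem, the contamination is symmetric and the limit in $n$ is taken at a fixed distribution. The result does not address the bias caused by asymmetric outliers. Minimaxity is over a trace-bounded class of covariances. For a single known $\Sigma$ of rank at least two, (14) and (15) only bracket the minimax risk. We have not determined how far the theorem extends beyond $\varepsilon_*$, where fewer than half of the curves receive full weight.
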